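\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\RR{{\mathbb R}}
\newcommand\EE{{\mathbb E}}
\newcommand\one{\mathbf{1}}
\newcommand\Var{\mathrm{Var}}
\newcommand\Cov{\mathrm{Cov}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Ent{\mathrm{Ent}}
\newcommand\err{\mathrm{err}}

\title[Optimal recovery and sampling in electric network models]{Optimal Recovery and Posterior Sampling of Communities in Electric Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the classification of the vertices of a network into $k\geq 2$ communities of arbitrary proportions, when each community is a level of electric potential and each edge carries a noisy observation of a potential difference. We show that this model has no computationally hard phase, for any $k$ and any constant signal-to-noise ratio per vertex. First, on every network, the observations within a bounded distance of a typical vertex classify it almost as well as all the observations together with the true colors of all distant vertices. Consequently belief propagation is Bayes optimal on every locally tree-like sequence of networks, and its distributional recursion on the Poisson tree has a unique fixed point. Second, on random networks ranging from the sparse Erd\H{o}s--R\'enyi graph to the complete graph, simulated annealing with $n^{2+o(1)}$ single-vertex updates samples the entire posterior distribution, with expected total variation error smaller than every power of $1/n$. The results also cover the Bradley--Terry and Thurstone models of paired comparisons.
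\end{abstract}

\maketitle

\section{Introduction}

In many classification problems the communities are ordered, and an observation on an edge compares its two endpoints. The current in a wire is proportional to the difference of the potentials at its ends. The outcome of a game depends on the difference of the strengths of the players. The answer to a test question depends on the difference between the ability of the student and the difficulty of the question. In each case one wants to assign a level to every vertex, and to know how uncertain that assignment is.

Li \cite{Li} studied this problem as an electric network model of community detection. There are $k$ possible potentials, the communities may have unequal sizes, and all the potential differences are observed with Gaussian noise. Li found the sharp threshold for exact recovery by the maximum likelihood estimation (MLE). At that threshold the signal-to-noise ratio per vertex is of order $\log n$. When it is of constant order, a positive fraction of the vertices is misclassified by every method. The question is then whether the smallest possible fraction can be attained efficiently.

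For the stochastic block model, the answer is expected to depend on the number of communities \cite{DKMZ}. With two symmetric communities, suitably initialized belief propagation (BP) is optimal. This was proved for a strong signal in \cite{MNS} and in general by Yu and Polyanskiy \cite{YP}. A key property, called boundary irrelevance in \cite{ACGP}, is that revealing the true labels far from a vertex does not help once some side information is present. With four or more communities this property can fail, and the BP recursion can have several fixed points \cite{GP}. Such nonuniqueness is the usual sign of a hard phase, in which the optimal accuracy is believed to be out of reach of efficient algorithms.

The main goal of this paper is to prove that the electric network model has no such phase, whatever the number of communities, their proportions, or the noise level. We prove boundary irrelevance, without side information, on every network; the network need not be random or tree-like. It follows that BP, which has been proposed for comparison data in \cite{CM}, is optimal on all locally tree-like networks.

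We then turn from single vertices to the joint posterior distribution. A most likely assignment can be found by a minimum cut \cite{Is}, but sampling is a different matter. Already for $k=2$ the posterior is a ferromagnetic Ising model with fields of both signs. In the worst case, approximating such a model is equivalent to approximately counting independent sets in bipartite graphs \cite{GJ}. No polynomial algorithm is known for that problem; Liu and Yin \cite{LY} recently obtained time $\exp(\widetilde O(n^{1/3}))$. On sparse random graphs, Glauber dynamics is known to mix in polynomial time for arbitrary fields when the interaction is below the uniqueness threshold \cite{MS}. We prove that on random networks simulated annealing samples the posterior in $n^{2+o(1)}$ updates, for every $k$ and however strong the interaction is.

Both proofs combine two facts. The posterior is positively correlated, so its fluctuations cannot cancel in the sum of the potentials. On the other hand, the average of the posterior over the observations is the prior, under which this sum has independent terms. Positive correlation was used to exclude glassy behavior of the random field Ising model in \cite{KRZ,Ch}.

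Several of our tools are classical. The proof of boundary irrelevance uses the sequential Gumbel representation of Hazan and Jaakkola \cite{HJ,HOSMJ}, the Lov\'asz extension \cite{Lo}, a composite subgradient method \cite{DSST}, and a covariance comparison of Lebowitz \cite{Le} and Newman \cite{Ne}. The proof of the sampling theorem uses cluster swapping \cite{CMR,Sh}, a count modeled on the tree graph inequalities \cite{AN}, and canonical paths \cite{JS,BKMP}. The passage from a weak Poincar\'e inequality to an annealing algorithm follows \cite{EEGP,HMRW}. The closest of these works is \cite{EEGP}, which treats the random field Ising model on the lattice under a hypothesis of correlation decay. Here the required decay is proved for all parameter values.

\section{Main Results}

We first define the model. Let $[n]=\{1,\ldots,n\}$, and let
\[
R_k=\{c_1<c_2<\cdots<c_k\}\subset[0,1]
\]
be the set of colors, or potentials. Any finite set of real colors can be rescaled to lie in $[0,1]$. Let $\Omega=R_k^{n}$ be the set of color assignments. The true assignment $y\in\Omega$ has independent coordinates $y_i\sim\pi_i$, where the $\pi_i$ are arbitrary positive probability vectors on $R_k$. Write $\pi=\bigotimes_i\pi_i$.

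A network is a simple graph $G=([n],E)$ with a channel $\ell_e$ on each edge. Given $y$, we observe independent variables $T=(T_e)_{e\in E}$. For $e=ij$ with $i<j$, the variable $T_e$ has density $\ell_e(\,\cdot\mid y_i-y_j)$. The graph, the channels and the prior are known. We make the following assumption throughout.

\begin{assumption}\label{ap1}
For each $a\in\RR$, $\ell_e(\,\cdot\mid a)$ is a positive probability density with respect to a fixed measure $dt$. It is twice continuously differentiable in $a$, and for some constant $w_e$,
\[
-w_e\leq\frac{\partial^2}{\partial a^2}\log\ell_e(t\mid a)\leq 0 .
\]
\end{assumption}

The following channels satisfy Assumption \ref{ap1}; here $W_e$ is standard Gaussian.
\begin{enumerate}
\item Noisy currents: $T_e=y_i-y_j+\sigma W_e$, with $w_e=\sigma^{-2}$.
\item Directions of noisy currents (the Thurstone model): $T_e=\mathrm{sign}(y_i-y_j+\sigma W_e)$, with $w_e=\sigma^{-2}$.
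\item The Bradley--Terry model: $\ell_e(t\mid a)=(1+e^{-ta/\sigma})^{-1}$ for $t=\pm1$, with $w_e=\sigma^{-2}/4$.
\end{enumerate}
The observation in \cite[Theorem 2.1]{Li} corresponds to (1) on the complete graph, with $w_e=2\sigma^{-2}$ because each pair is observed twice.

We measure the signal-to-noise ratio per vertex by
\[
d_i=\sum_{e\in E:\,i\in e}w_e,\qquad \lambda=\Big(\frac1n\sum_{i\in[n]}d_i^2\Big)^{1/2}.
\]
The posterior distribution of $y$ is
\begin{equation}\label{post}
\mu(x)=\frac1Z\,\pi(x)\prod_{e=ij\in E}\ell_e(T_e\mid x_i-x_j),\qquad x\in\Omega .
\end{equation}
The error of an estimator $\hat y$ is $\err(\hat y)=\frac1n\sum_i\Pr(\hat y_i\neq y_i)$. Its minimum over all estimators is denoted by $\err^*$.

\subsection{Optimal Recovery on Arbitrary Networks}

For $r\geq1$, let $E_{i,r}$ be the set of edges with an endpoint at graph distance less than $r$ from $i$, and let $T_{i,r}=(T_e)_{e\in E_{i,r}}$. We compare three conditional laws of $y_i$:
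\begin{itemize}
\item $q_{i,r}$, given $T_{i,r}$;
\item $q_i$, given $T$;
\item $q^+_{i,r}$, given $T$ and the true colors of all the vertices at distance at least $r$ from $i$.
\end{itemize}
For probability measures $q,q'$ on $R_k$, let
\[
\rho(q,q')^2=\int_0^1\big[q((u,1])-q'((u,1])\big]^2\,du .
\]

\begin{theorem}\label{m1}
For every network, every $k$ and $R_k$, every prior $\pi$ as above, and every $r\geq1$,
\[
\frac1n\sum_{i\in[n]}\EE\,\rho\big(q_{i,r},q^+_{i,r}\big)^2\ \leq\ \epsilon_r(\lambda):=\frac{\lambda^{1/2}}{r^{1/4}}+\frac{\lambda}{16r}.
\]
\end{theorem}

The bound depends on nothing but $\lambda$ and $r$. The means of $q$ and $q'$ differ by at most $\rho(q,q')$. Hence the local estimator $\EE[y_i\mid T_{i,r}]$ has average mean squared error within $\epsilon_r(\lambda)$ of the optimum.

Recall the BP algorithm. For $i>j$ write $T_{ij}=T_{ji}$ and $\ell_{ij}(t\mid a)=\ell_{ji}(t\mid -a)$. Start from the messages $m^0_{i\to l}=\pi_i$, and iterate
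\[
m^{s+1}_{i\to l}(a)\ \propto\ \pi_i(a)\prod_{j\sim i,\ j\neq l}\ \sum_{b\in R_k}m^s_{j\to i}(b)\,\ell_{ij}(T_{ij}\mid a-b).
\]
The belief at $i$ after $r$ rounds is given by the same expression with $s=r-1$ and the product taken over all the neighbors of $i$. Let $\hat y^{r}_i$ be a color of largest belief.

When all the vertices have the same prior $\pi_0$ and all the edges have the same channel $\ell$, BP has the following distributional version. Let $\mathcal P$ be the set of laws of random probability vectors on $R_k$ with mean $\pi_0$. Fix $d>0$. Given $Q\in\mathcal P$, draw $y_0\sim\pi_0$ and $N\sim\mathrm{Poisson}(d)$. Independently for $1\leq j\leq N$, draw $m_j\sim Q$, then $y_j\sim m_j$, and then $T_j\sim\ell(\,\cdot\mid y_0-y_j)$. Let $\mathcal B(Q)\in\mathcal P$ be the law of the probability vector
\begin{equation}\label{de}
m(a)\ \propto\ \pi_0(a)\prod_{j=1}^N\ \sum_{b\in R_k}m_j(b)\,\ell(T_j\mid a-b).
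\end{equation}

\begin{theorem}\label{m2}
Let $k$ and $R_k$ be fixed as $n\to\infty$.
\begin{enumerate}
\item Consider any sequence of networks with bounded $\lambda$ such that, for each $r$, the edges $E_{i,r}$ form a tree for all but $o(n)$ vertices $i$. Then
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\big[\err(\hat y^r)-\err^*\big]=0 .
\]
\item Let $\pi_0$ and $d$ be arbitrary. Assume that replacing $a$ by $-a$ in the channel $\ell$ has the same effect as replacing $t$ by $-t$, as in the three examples above. Then $\mathcal B$ has exactly one fixed point $Q_*$ in $\mathcal P$, and $\mathcal B^r(Q)\to Q_*$ weakly for every $Q\in\mathcal P$. On the Erd\H{o}s--R\'enyi graph $G(n,d/n)$,
\[
\lim_{n\to\infty}\EE\,\err^*=1-\int\max_{a\in R_k}m(a)\,Q_*(dm).
\]
\end{enumerate}
\end{theorem}

\subsection{Posterior Sampling on Random Networks}

Now we allow the graph to be random.

\begin{assumption}\label{ap2}
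Each pair $e$ of vertices has a channel $\ell_e$, and belongs to $E$ with probability $p_e$, independently of the other pairs and of $y$. There are constants $w,\kappa>0$ such that
\[
w_e\leq w\qquad\text{and}\qquad p_ew_e\leq\frac{\kappa}{n}\qquad\text{for every pair }e .
\]
\end{assumption}

The constants $w$ and $\kappa$ may be arbitrarily large. The assumption covers $G(n,d/n)$ with any fixed $d$ and any fixed $\sigma>0$. It also covers the complete graph with $\sigma^2$ any fixed multiple of $n$, and the densities in between.

A Glauber update for a measure on $\Omega$ chooses a uniformly random vertex and resamples its color from its conditional law given the other colors. Let $\mu_s$ be the measure (\ref{post}) with the product restricted to the edges having both endpoints in $[s]$. Thus $\mu_1=\pi$ and $\mu_n=\mu$. The annealing algorithm is as follows.
\begin{enumerate}
\item Draw an assignment from the prior $\pi$.
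\item For $s=2,\ldots,n$, apply $\tau=\lceil n^{1+1/\sqrt{\log\log n}}\rceil$ Glauber updates for $\mu_s$.
\end{enumerate}
It makes $n^{2+o(1)}$ updates in total. Let $\hat\mu$ be the law of its output given $G$ and $T$.

\begin{theorem}\label{m3}
Suppose Assumption \ref{ap2} holds, and let $B>0$. There are constants $C$ and $n_0$, depending only on $k,w,\kappa,B$, such that the following hold for $n\geq n_0$.
\begin{enumerate}
\item With probability at least $1-n^{-B}$,
\[
\max_{i\in[n]}\sum_{j\in[n]}\big|\Cov_\mu(x_i,x_j)\big|\leq C\log n .
\]
\item The annealing algorithm satisfies $\EE\,\|\hat\mu-\mu\|_{TV}\leq n^{-B}$.
\end{enumerate}
\end{theorem}

These theorems concern the true colors at the boundary, and a dynamics started from the prior. One should not expect them to hold for arbitrary boundary colors or starting points. To see why, take $R_2=\{0,1\}$, the Gaussian channel, and $\pi_i(1)=p<\frac12$. If all the neighbors of $i$ are assigned the color $1$, then the log-odds of $x_i=1$ has mean $\log\frac{p}{1-p}+d_i(\frac12-p)$ even when $y_i=0$. So for large $d_i$ the wrong constant assignment reinforces itself.

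We do not claim that the exponent $1/4$ in Theorem \ref{m1} is optimal. We also leave open whether Theorem \ref{m3} extends to every deterministic network of bounded degree.

Theorem \ref{m1} is proved in Sections \ref{s3} and \ref{s4}, Theorem \ref{m2} in Section \ref{s5}, and Theorem \ref{m3} in Sections \ref{s6} and \ref{s7}. The proof of Theorem \ref{m3} does not use the other two theorems.

\section{Proof of Theorem \ref{m1} when the distant observations are discarded}\label{s3}

The distance $\rho$ comes from a Hilbert norm, and $q_{i,r}$, $q_i$, $q^+_{i,r}$ are conditional expectations of the point mass at $y_i$ with respect to increasing $\sigma$-algebras. Hence
\begin{equation}\label{pyth}
\EE\rho(q_{i,r},q^+_{i,r})^2=\EE\rho(q_{i,r},q_i)^2+\EE\rho(q_i,q^+_{i,r})^2 .
\end{equation}
In this section we bound the first term. We may assume $\lambda>0$.

Write $\phi_e(a)=\log\ell_e(T_e\mid a)$. Integrating Assumption \ref{ap1} over a rectangle, we obtain for $a\leq a'$ and $b\leq b'$
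\begin{equation}\label{rect}
0\leq\phi_e(a'-b')+\phi_e(a-b)-\phi_e(a'-b)-\phi_e(a-b')\leq w_e(a'-a)(b'-b).
\end{equation}

Fix $T$. Let $g_\alpha=c_{\alpha+1}-c_\alpha$ for $\alpha\in[k-1]$, and give $\RR^{k-1}$ the inner product $\langle u,v\rangle=\sum_\alpha g_\alpha u_\alpha v_\alpha$. The simplex
\[
\mathcal S=\{u\in\RR^{k-1}:1\geq u_1\geq\cdots\geq u_{k-1}\geq0\}
\]
has diameter at most $1$. We identify a color $c$ with the extreme point $(\one[c>c_\alpha])_\alpha$ of $\mathcal S$, and extend each function of one color to an affine function on $\mathcal S$. Expanding $\phi_e(x_i-x_j)$ in mixed second differences gives
\[
\log(Z\mu(x))=\sum_{i}h_i(x_i)+\Psi(x),\qquad
\Psi(z)=\sum_{e=ij\in E}\ \sum_{\alpha,\beta}J_e^{\alpha\beta}\min(z_{i\alpha},z_{j\beta}).
\]
Here $h_i$ depends on $T$ only through $T_{i,1}$, and $J_e^{\alpha\beta}$ only through $T_e$. By (\ref{rect}),
\begin{equation}\label{jab}
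0\leq J_e^{\alpha\beta}\leq w_eg_\alpha g_\beta .
\end{equation}

Let $\gamma_i(c)$, for $i\in[n]$ and $c\in R_k$, be independent standard Gumbel variables, shifted to have mean zero. They are independent of $T$, and $\EE_\gamma$ denotes expectation over them. A \emph{policy} is a family $z=(z_i)_{i\in[n]}$ in which $z_i\in\mathcal S$ is a measurable function of $\gamma_1,\ldots,\gamma_i$. Define
\[
\Phi(z)=\EE_\gamma\Big[\sum_i(h_i+\gamma_i)(z_i)+\Psi(z)\Big].
\]
For $\theta\in(0,1)$, the formula $z^\theta_{i\alpha}=\one[z_{i\alpha}>\theta]$ defines a policy with values in $\Omega$. Let $\nu_z$ be the law of $z^\theta$ when $\theta$ is uniform and independent of $\gamma$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, $\Ent$ for Shannon entropy, and $\KL$ for relative entropy.

\begin{lemma}\label{l31}
The following are true.
\begin{enumerate}
\item $\Phi$ is concave, and $\Phi(z\vee z')+\Phi(z\wedge z')\geq\Phi(z)+\Phi(z')$ for all policies $z,z'$.
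\item $\Phi(z)\leq\log Z-\KL(\nu_z\|\mu)$ for every policy $z$.
\item There is a policy $z^*$ with values in $\Omega$, with law $\mu$, such that $\Phi(z^*)=\log Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties in (1) hold for affine functions and for the minimum of two coordinates. So (1) follows from $J_e^{\alpha\beta}\geq0$.

For any probability vector $q$ on $R_k$, the variable $\max_c[\gamma_i(c)+\log q(c)]$ has mean zero, and its maximizer has law $q$. Hence any random color $\xi$ with law $q$, however it is coupled to $\gamma_i$, satisfies $\EE\gamma_i(\xi)\leq\Ent(q)$, with equality for this maximizer.

Let $x$ be a policy with values in $\Omega$ and with law $\nu$. Apply the last inequality conditionally on $\gamma_1,\ldots,\gamma_{i-1}$, which determine $x_1,\ldots,x_{i-1}$. We obtain
\[
\EE_\gamma\gamma_i(x_i)\leq\Ent(x_i\mid\gamma_1,\ldots,\gamma_{i-1})\leq\Ent(x_i\mid x_1,\ldots,x_{i-1}).
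\]
Summing over $i$ gives $\Phi(x)\leq\log Z-\KL(\nu\|\mu)$. Both inequalities are equalities for the policy defined recursively by
\[
z_i^*=\mathrm{argmax}_c\big[\gamma_i(c)+\log\mu(x_i=c\mid x_j=z^*_j\text{ for all }j<i)\big],
\]
which has law $\mu$. This proves (3).

For a general policy, $\Phi(z)=\int_0^1\Phi(z^\theta)\,d\theta$, because $\min(u,v)=\int_0^1\one[u>\theta]\one[v>\theta]\,d\theta$ for $u,v\in[0,1]$. Then (2) follows from the convexity of relative entropy.
\end{proof}

\begin{lemma}\label{l32}
There is a policy $\bar z$, measurable in $T$, such that each $\bar z_i$ depends on $T$ only through $T_{i,r}$, and
\[
\Phi(\bar z)\geq\log Z-\frac{n\lambda}{\sqrt r}.
\]
\end{lemma}

\begin{proof}
Write $(h_i+\gamma_i)(u)=\langle b_i,u\rangle+\mathrm{const}$ for $u\in\mathcal S$. Given $z\in\mathcal S^n$, assign each coefficient $J_e^{\alpha\beta}$ to the coordinate that attains the corresponding minimum, breaking ties in favor of the smaller vertex. Let $g_\alpha N_{i\alpha}(z)$ be the total assigned to the coordinate $(i,\alpha)$. Then
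\begin{equation}\label{sg}
\Psi(z')\leq\Psi(z)+\sum_i\langle N_i(z),z_i'-z_i\rangle\qquad\text{for all }z'\in\mathcal S^n.
\end{equation}
By (\ref{jab}), $0\leq N_{i\alpha}\leq d_i$, and so $\|N_i\|\leq d_i$.

Let $\eta=1/(\lambda\sqrt r)$, and let $\Pi$ be the nearest point projection onto $\mathcal S$. Let $z_i^0$ maximize $\langle b_i,\cdot\rangle$ over $\mathcal S$, and define policies $z^t$ by
\[
N_i^t=\EE_\gamma[N_i(z^t)\mid\gamma_1,\ldots,\gamma_i],\qquad z_i^{t+1}=\Pi\big(z_i^t+\eta(b_i+N_i^t)\big).
\]
The vector $N_i(z)$ involves only the edges at $i$ and the values of $z$ at their endpoints. Integration over $\gamma$ creates no new dependence on $T$. By induction, $z_i^t$ depends on $T$ only through $T_{i,t+1}$.

For $u\in\mathcal S$, the defining property of the projection gives
\[
2\eta\langle b_i+N_i^t,u-z_i^{t+1}\rangle\leq\|u-z_i^t\|^2-\|u-z_i^{t+1}\|^2-\|z_i^{t+1}-z_i^t\|^2 .
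\]
Add to this the inequality $2\eta\langle N_i^t,z_i^{t+1}-z_i^t\rangle\leq\eta^2d_i^2+\|z_i^{t+1}-z_i^t\|^2$, and sum over $0\leq t<r$. Since $\langle b_i,z_i^r\rangle\leq\langle b_i,z_i^0\rangle$, we obtain
\[
\sum_{t=0}^{r-1}\langle b_i+N_i^t,u-z_i^t\rangle\leq\frac1{2\eta}+\frac{\eta rd_i^2}{2}.
\]
Take $u=z_i^*$, sum over $i$, and apply $\EE_\gamma$. The vector $z_i^*-z_i^t$ is a function of $\gamma_1,\ldots,\gamma_i$, so $N_i^t$ may be replaced by $N_i(z^t)$ under the expectation. By (\ref{sg}),
\[
\sum_{t=0}^{r-1}\big[\Phi(z^*)-\Phi(z^t)\big]\leq\frac n{2\eta}+\frac{\eta rn\lambda^2}{2}=n\lambda\sqrt r .
\]
By concavity, $\bar z=\frac1r\sum_{t<r}z^t$ has the required properties.
\end{proof}

So far $T$ has been arbitrary. We now use that it is generated from independent colors.

\begin{proposition}\label{p33}
We have $\frac1n\sum_i\EE\rho(q_{i,r},q_i)^2\leq\lambda^{1/2}r^{-1/4}$.
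\end{proposition}

\begin{proof}
Let $z^+=\bar z\vee z^*$ and $z^-=\bar z\wedge z^*$, and let $\delta^\pm=\EE\,\KL(\nu_{z^\pm}\|\mu)$, where the expectation is over $T$. By Lemmas \ref{l31} and \ref{l32},
\[
\delta^++\delta^-\leq\EE\big[2\log Z-\Phi(\bar z)-\Phi(z^*)\big]\leq\frac{n\lambda}{\sqrt r}.
\]
Let $\nu^\pm=\EE\nu_{z^\pm}$. Since $\EE\mu=\pi$, joint convexity gives $\KL(\nu^\pm\|\pi)\leq\delta^\pm$.

Let $S(x)=\sum_ix_i$. By Hoeffding's lemma, $\log\pi(e^{\theta(S-\pi(S))})\leq n\theta^2/8$ for all real $\theta$. The variational formula for relative entropy then gives $|\nu^\pm(S)-\pi(S)|\leq\sqrt{n\delta^\pm/2}$. Therefore
\begin{equation}\label{l1}
\EE\,\EE_\gamma\sum_{i,\alpha}g_\alpha|\bar z_{i\alpha}-z^*_{i\alpha}|=\nu^+(S)-\nu^-(S)\leq\sqrt{n(\delta^++\delta^-)}\leq n\lambda^{1/2}r^{-1/4}.
\end{equation}

Let $\bar q_i$ be the $i$th marginal of $\nu_{\bar z}$. It is a function of $T_{i,r}$, and
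\[
\rho(\bar q_i,q_i)^2=\sum_\alpha g_\alpha\big(\EE_\gamma[\bar z_{i\alpha}-z^*_{i\alpha}]\big)^2\leq\sum_\alpha g_\alpha\EE_\gamma|\bar z_{i\alpha}-z^*_{i\alpha}| .
\]
Among the functions of $T_{i,r}$, the conditional expectation $q_{i,r}$ is the closest to $q_i$ in mean square. So the proposition follows from (\ref{l1}).
\end{proof}

\section{Proof of Theorem \ref{m1} when the distant colors are revealed}\label{s4}

By (\ref{rect}), $\mu(x\vee x')\mu(x\wedge x')\geq\mu(x)\mu(x')$ for all $x,x'\in\Omega$. The FKG inequality \cite{FKG} states that under this condition $\Cov_\mu(f,f')\geq0$ whenever $f$ and $f'$ are increasing.

\begin{proposition}\label{p41}
We have $\frac1n\sum_i\EE\rho(q_i,q^+_{i,r})^2\leq\lambda/(16r)$.
\end{proposition}

\begin{proof}
Fix $T$ and $i$. Let $\partial_s$ be the set of vertices at distance exactly $s$ from $i$, and let
\[
f_{s,u}(x)=\mu\big(x_i>u\ \big|\ x_j:\mathrm{dist}(i,j)\geq s\big).
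\]
By the Markov property, this is a function of $(x_j)_{j\in\partial_s}$.

Suppose one such $x_j$ is changed from $b$ to $b'$. By (\ref{rect}), the conditional law of the colors at distance less than $s$ is reweighted by $e^{\psi}$, where $\psi$ has oscillation at most $d_j|b-b'|$. Along the family of reweightings $e^{t\psi}$, $0\leq t\leq1$, the derivative of the probability of an event is the covariance of its indicator with $\psi$. Hence that probability changes by at most $d_j|b-b'|/4$.

It follows that $\frac14\sum_{j\in\partial_s}d_jx_j-f_{s,u}(x)$ is increasing. By the FKG inequality,
\[
\Var_\mu(f_{s,u})=\Cov_\mu(\one[x_i>u],f_{s,u})\leq\frac14\sum_{j\in\partial_s}d_j\Cov_\mu(\one[x_i>u],x_j).
\]
The left side is nonincreasing in $s$. Sum over $1\leq s\leq r$ and integrate over $u$. Since all the covariances are nonnegative, we obtain
\[
r\,\EE\big[\rho(q_i,q^+_{i,r})^2\mid T\big]=r\int_0^1\Var_\mu(f_{r,u})\,du\leq\frac14\sum_{j\in[n]}d_j\Cov_\mu(x_i,x_j).
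\]
Finally, by the Cauchy--Schwarz inequality and the law of total variance,
\[
\EE\,\Cov_\mu\Big(\sum_ix_i,\sum_jd_jx_j\Big)\leq\Big[\Var\Big(\sum_iy_i\Big)\Var\Big(\sum_jd_jy_j\Big)\Big]^{1/2}\leq\frac{n\lambda}{4}.
\]
Summing over $i$ proves the proposition.
\end{proof}

Theorem \ref{m1} follows from (\ref{pyth}) and Propositions \ref{p33} and \ref{p41}.

\section{Proof of Theorem \ref{m2}}\label{s5}

Let $g=\min_\alpha g_\alpha$. The probability of a color is a difference of two tail probabilities, so
\begin{equation}\label{sup}
\max_{a\in R_k}|q(a)-q'(a)|\leq2g^{-1/2}\rho(q,q').
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{m2}(1).}
If $E_{i,r}$ is a tree, then the belief at $i$ after $r$ rounds is exactly $q_{i,r}$. An optimal estimator chooses a maximizer of $q_i$. Choosing a maximizer of $q_{i,r}$ instead increases the conditional error probability by at most $2\max_a|q_i(a)-q_{i,r}(a)|$. By (\ref{sup}), (\ref{pyth}) and Theorem \ref{m1},
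\[
\err(\hat y^r)-\err^*\leq4\sqrt{\epsilon_r(\lambda)/g}+\frac1n\big|\{i:E_{i,r}\text{ is not a tree}\}\big| .
\]
Let $n\to\infty$ and then $r\to\infty$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{m2}(2).}
Consider the model on the Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring and root $o$. By the symmetry of $\ell$, the orientation of the edges is immaterial. Let $w$ be the constant of $\ell$ in Assumption \ref{ap1}.

The depth $r$ neighborhood of a uniform vertex of $G(n,d/n)$ converges in total variation to the first $r$ generations of this tree. On $G(n,d/n)$ we have $\EE\lambda^2\leq\lambda_0^2$, where $\lambda_0=w\sqrt{d+d^2}$. Moreover $\epsilon_r$ is increasing and concave as a function of $\lambda^2$. Hence Theorem \ref{m1} gives
\begin{equation}\label{tree}
\EE\rho(q_{o,r},q^+_{o,r})^2\leq\epsilon_r(\lambda_0).
\end{equation}

The bounded martingale $(q_{o,r})_r$ converges almost surely. Let $Q_*\in\mathcal P$ be the law of its limit. The vector $q_{o,r+1}$ is obtained by (\ref{de}) from the corresponding vectors of depth $r$ in the subtrees of the children of $o$. The expression (\ref{de}) is continuous in $m_1,\ldots,m_N$. Letting $r\to\infty$, we obtain $\mathcal B(Q_*)=Q_*$.

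Now let $Q\in\mathcal P$. Attach to each vertex $j$ of generation $r$ an additional observation $m_j$, generated from $y_j$ with independent randomness, such that $(m_j,y_j)$ has law $Q(dm)\,m(y)$. This is possible because $Q$ has mean $\pi_0$. Let $q^Q_r$ be the conditional law of $y_o$ given the tree, $T_{o,r}$ and these observations. By Bayes' formula and induction, $q_r^Q$ has law $\mathcal B^r(Q)$. If we also reveal the colors of generation $r$, the conditional law of $y_o$ becomes $q^+_{o,r}$. So, as in (\ref{pyth}), inequality (\ref{tree}) implies
\[
\EE\rho(q_{o,r},q_r^Q)^2\leq\epsilon_r(\lambda_0)\longrightarrow0 .
\]
Hence $\mathcal B^r(Q)\to Q_*$. In particular there is no other fixed point.

Finally, $\err^*=1-\frac1n\sum_i\EE[\max_aq_i(a)\mid G]$. By (\ref{sup}) and Theorem \ref{m1}, replacing $q_i$ by $q_{i,r}$ changes its expectation by at most $2\sqrt{\epsilon_r(\lambda_0)/g}$. After this replacement the expectation tends to $1-\EE\max_aq_{o,r}(a)$ as $n\to\infty$. Let $r\to\infty$. \hfill$\Box$

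\section{Proof of Theorem \ref{m3}(1)}\label{s6}

We first recall cluster swapping \cite{CMR,Sh}. Given $G$ and $T$, let $x,x'$ be independent samples from $\mu$, and let $\overline x=x\vee x'$ and $\underline x=x\wedge x'$. For $e=ij\in E$, let
\[
J_e=\phi_e(\overline x_i-\overline x_j)+\phi_e(\underline x_i-\underline x_j)-\phi_e(\overline x_i-\underline x_j)-\phi_e(\underline x_i-\overline x_j).
\]
By (\ref{rect}), $0\leq J_e\leq w_e$. Call $e$ \emph{aligned} if $(x_i-x_i')(x_j-x_j')>0$. Declare each aligned edge \emph{open} with probability $1-e^{-J_e}$, independently, and let $\omega$ be the set of open edges. The connected components of $([n],\omega)$ are called \emph{clusters}. For $A\subset[n]$, \emph{swapping on $A$} means exchanging $x_i$ and $x'_i$ for all $i\in A$. We write $x^A$ for the first assignment after this swap.

\begin{lemma}\label{l61}
Given $G$ and $T$, there is a function $\Xi$ such that
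\begin{equation}\label{es}
\Pr(x,x',\omega\mid G,T)=\Xi(\overline x,\underline x)\prod_{e\in\omega}(e^{J_e}-1)\,\one[e\text{ is aligned}].
\end{equation}
Consequently, given also $\overline x$, $\underline x$ and $\omega$, the sign of $x_i-x_i'$ is constant on each cluster, and the nonzero signs of the clusters are independent and uniform.
\end{lemma}

\begin{proof}
The product $\pi(x)\pi(x')$ is a function of $(\overline x,\underline x)$. The factor of an edge $e=ij$ in $\mu(x)\mu(x')$ is $\exp[\phi_e(\overline x_i-\underline x_j)+\phi_e(\underline x_i-\overline x_j)]$ if $e$ is not aligned, and $e^{J_e}$ times this quantity if $e$ is aligned. Multiplying by the conditional probability of $\omega$ gives (\ref{es}). For fixed $\overline x,\underline x,\omega$, the right side of (\ref{es}) takes the same value for all choices of signs that are constant on clusters, and vanishes for the others.
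\end{proof}

In the rest of this section Assumption \ref{ap2} is in force, and probabilities are taken over all of $G,T,x,x',\omega$. We use only two properties of the random graph $\omega$. The first comes from the independence of the colors.

\begin{lemma}\label{l62}
For every real $\theta$,
\[
\EE\prod_{C:\,|C|\geq2}\cosh(\theta|C|)\leq e^{k^2\theta^2n/2},
\]
where the product is over clusters.
\end{lemma}

\begin{proof}
Give the color $c_\alpha$ the rank $\alpha$, and let $S(x)$ be the sum of the ranks of $x_1,\ldots,x_n$. The assignments $x$ and $x'$ differ at every vertex of a cluster $C$ with $|C|\geq2$. So by Lemma \ref{l61}, the left side is at most $\EE e^{\theta(S(x)-S(x'))}$. Each of $x$ and $x'$ has law $\pi$. The bound follows from the Cauchy--Schwarz inequality and Hoeffding's lemma.
\end{proof}

The second property comes from the randomness of the network. For $a,a',b\in[-1,1]$, Assumption \ref{ap1} gives
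\[
\frac{\ell_e(t\mid a)\ell_e(t\mid a')}{\ell_e(t\mid b)}\leq e^{4w_e}\ell_e(t\mid a+a'-b),\qquad
\sqrt{\ell_e(t\mid a)\ell_e(t\mid a')}\geq e^{-w_e/2}\ell_e\Big(t\ \Big|\ \frac{a+a'}2\Big).
\]
Integrating in $t$, we obtain
\begin{equation}\label{int}
\int\frac{\ell_e(t\mid a)\ell_e(t\mid a')}{\ell_e(t\mid b)}\,dt\leq e^{4w_e},\qquad\int\sqrt{\ell_e(t\mid a)\ell_e(t\mid a')}\,dt\geq e^{-w_e/2}.
\end{equation}
For a pair $e$, let $\mathcal H_e$ be the $\sigma$-algebra generated by $x$, $x'$, and the restrictions of $E$, $T$ and $\omega$ to the pairs other than $e$. Let $a_0=\max(1,\kappa e^{5w})$.

\begin{lemma}\label{l63}
For every pair $e$,
\[
\Pr(e\in E\mid\mathcal H_e)\leq e^{5w}p_e,\qquad\Pr(e\in\omega\mid\mathcal H_e)\leq\frac{a_0}{n}.
\]
\end{lemma}

\begin{proof}
Given $G$, the observation $T$ has density $Z$. So the joint density of $(G,T,x,x')$ is
\[
\Pr(G)\,\frac{\pi(x)\pi(x')}{Z}\prod_{f=uv\in E}\ell_f(T_f\mid x_u-x_v)\,\ell_f(T_f\mid x'_u-x'_v).
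\]
Let $e=ij$. Let $\bar\ell(t)$ be the average of $\ell_e(t\mid x''_i-x''_j)$ when $x''$ is drawn from the posterior of the network without $e$. Adding $e$ with observation $t$ multiplies $Z$ by $\bar\ell(t)$, and does not change the conditional law of the other open edges. Hence
\[
\Pr(e\in E\mid\mathcal H_e)=\frac{p_eI}{1-p_e+p_eI},\qquad I=\int\frac{\ell_e(t\mid x_i-x_j)\,\ell_e(t\mid x'_i-x'_j)}{\bar\ell(t)}\,dt .
\]
By (\ref{int}) and the convexity of $u\mapsto1/u$, we have $I\leq e^{4w}$. By (\ref{int}), the Cauchy--Schwarz inequality and $\int\bar\ell=1$, we have $I\geq e^{-w}$. This proves the first bound. The second follows because an edge is opened with conditional probability at most $w_e$.
\end{proof}

\begin{proposition}\label{p64}
Let $M$ be the size of the largest cluster. There are $c>0$ and $n_0$, depending only on $k,w,\kappa$, such that for $n\geq n_0$ and $\log n\leq K\leq\log^2n$,
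\[
\Pr(M\geq K)\leq ne^{-cK}.
\]
\end{proposition}

\begin{proof}
Let $\chi=\frac1n\sum_C|C|^2\in[1,n]$. Thus $n\chi$ is the number of ordered pairs of vertices, equal or not, that lie in a common cluster. For $p\geq2$, let $N_p$ be the number of ordered $p$-tuples of distinct vertices that lie in a common cluster. We first show that
\begin{equation}\label{tg}
\EE N_p\leq n\,(8e^2a_0^4\,p)^p\,\EE\chi^{2p}.
\end{equation}

Given such a tuple $(v_1,\ldots,v_p)$, take a minimal open tree containing it. Its leaves belong to the tuple, so it has $b\leq p-2$ further vertices of degree at least $3$. List them as $v_{p+1},\ldots,v_{p+b}$, in any of the $b!$ possible orders. The open tree is a subdivision of a labeled tree $\mathcal T$ on $[p+b]$.

For each edge $\alpha\beta$ of $\mathcal T$, the following cases might occur.
\begin{enumerate}
\item The corresponding path is the single edge $v_\alpha v_\beta$. We mark this edge.
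\item The path has the form $v_\alpha,u,\ldots,u',v_\beta$, where $u=u'$ is allowed. We mark the two edges $v_\alpha u$ and $u'v_\beta$, and record the pair $(u,u')$.
\end{enumerate}
The marked edges are distinct. Let $F$ be the set of them. Each recorded pair is connected in $\omega\setminus F$.

Now fix $\mathcal T$, the vertices $v_\alpha$, the cases, and the recorded pairs. Applying Lemma \ref{l63} to the edges of $F$ one at a time, we obtain
\begin{align*}
&\Pr(F\subset\omega,\text{ and all recorded pairs are connected in }\omega\setminus F)\\
&\qquad\leq(a_0/n)^{|F|}\Pr(\text{all recorded pairs are connected in }\omega).
\end{align*}
Sum the right side over the cases and the recorded pairs, inside the expectation. Each edge of $\mathcal T$ contributes a factor at most
\[
\frac{a_0}n+\frac{a_0^2}{n^2}\,n\chi\leq\frac{2a_0^2\chi}{n}.
\]
There are $p+b-1$ edges of $\mathcal T$, at most $n^{p+b}$ choices of the vertices $v_\alpha$, and at most $(2p)^{p+b}$ trees $\mathcal T$. Therefore
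\[
\EE N_p\leq\sum_{b=0}^{p-2}\frac{(2p)^{p+b}}{b!}\,n\,\EE(2a_0^2\chi)^{2p},
\]
which gives (\ref{tg}).

If $M\geq K\geq2p$, then $N_p\geq(K/2)^p$. Hence, for all real $K\geq 2p$,
\begin{equation}\label{mk}
\Pr(M\geq K)\leq n\Big(\frac{16e^2a_0^4\,p}{K}\Big)^p\,\EE\chi^{2p}.
\end{equation}
We apply (\ref{mk}) twice. Let $Y=\sum_{C:|C|\geq2}|C|^2$, so that $\chi\leq1+Y/n$.

The function $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at $0$, so it is subadditive. Lemma \ref{l62} therefore gives $\EE\cosh(\theta\sqrt Y)\leq e^{k^2\theta^2n/2}$, and so $\Pr(Y\geq tn)\leq2e^{-t/(2k^2)}$ for $t>0$. It follows that $\EE\chi^{2p}\leq(C_1p)^{2p}$, where $C_1$ depends only on $k$. Use (\ref{mk}) with $K=n^{1/4}$ and $p=\lceil n^{1/13}\rceil$. Since $3/13<1/4$, for large $n$ we obtain
\begin{equation}\label{rough}
\Pr(M\geq n^{1/4})\leq e^{-n^{1/13}}.
\end{equation}

Next use Lemma \ref{l62} with $\theta=n^{-1/4}$. Since $\cosh u\geq e^{u^2/4}$ for $|u|\leq1$, Markov's inequality gives
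\[
\Pr\big(M<n^{1/4},\ Y\geq4k^2n\big)\leq e^{-k^2\sqrt n/2}.
\]
Together with (\ref{rough}) and $\chi\leq n$, this shows that for $p\leq\log^2n$ and large $n$,
\[
\EE\chi^{2p}\leq(5k^2)^{2p}+2n^{2p}e^{-n^{1/13}}\leq2(5k^2)^{2p}.
\]
Let $C_2=400e^2a_0^4k^4$. For $\log n\leq K\leq\log^2n$, take $p=\lfloor K/(eC_2)\rfloor$ in (\ref{mk}). Then $\Pr(M\geq K)\leq2ne^{-p}$, and the proposition holds with $c=1/(2eC_2)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{m3}(1).}
We have $2\Cov_\mu(x_i,x_j)=\EE[(x_i-x_i')(x_j-x_j')\mid G,T]$. By Lemma \ref{l61}, this lies between $0$ and the conditional probability that $i$ and $j$ are in the same cluster. Hence
\[
\max_i\sum_j|\Cov_\mu(x_i,x_j)|\leq K+n\Pr(M\geq K\mid G,T).
\]
Take $K=A\log n$ with $A=\max(1,(B+2)/c)$. By Proposition \ref{p64} and Markov's inequality, the last term exceeds $1$ with probability at most $n^{-B}$. \hfill$\Box$

\section{Algorithm: Simulated Annealing and Proof of Theorem \ref{m3}(2)}\label{s7}

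Let $A\geq1$ be a constant, to be chosen below, and let
\[
K=\lceil A\log n\rceil,\qquad L=2\log_2K+1,\qquad D=\frac{\log n}{(\log\log n)^{3/4}},\qquad\Gamma=e^D\,[K(D+1)]^L .
\]

\begin{definition}\label{good}
A cluster $C$ is good if
\begin{enumerate}
\item $|C|\leq K$;
\item $C$ contains at most $|C|-1+\log_2K$ open edges; and
\item $\sum_{u\in U}d_u\leq D$ for every $U\subset C$ with $|U|\leq L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l72}
Under Assumption \ref{ap2}, the probability that some cluster satisfies (1) but is not good is smaller than every fixed power of $1/n$ for large $n$. The bound depends only on $A,w,\kappa$.
\end{lemma}

Lemma \ref{l72} is proved in the appendix. We also need an ordering of each good cluster.

\begin{lemma}\label{l73}
The vertices of a good cluster $C$ can be ordered so that the following holds. For $v\in C$, let $A_v$ be the set of vertices of $C$ that precede $v$. Then there is $U_v\subset C$, with $v\in U_v$ and $|U_v|\leq L$, which meets every open edge between $A_v$ and $C\setminus A_v$.
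\end{lemma}

\begin{proof}
First consider a tree with $s$ vertices. Remove a vertex $v_0$ such that every remaining component has at most $s/2$ vertices. List the components one after another, each ordered recursively, and put $v_0$ last. An edge leaving $A_v$ either contains $v_0$ or lies in the component of $v$. By induction, $\log_2s+1$ vertices suffice for $U_v$. In general, apply this to a spanning tree of $C$, and add to $U_v$ one endpoint of each of the at most $\log_2K$ other open edges.
\end{proof}

We fix such orderings and sets $U_v$ as functions of $\omega$. For $f:\Omega\to\RR$, let $P_vf$ be the conditional expectation of $f$ under $\mu$ given $(x_j)_{j\neq v}$, and let
\[
\mathcal E(f)=\sum_{v\in[n]}\mu\big((f-P_vf)^2\big).
\]

\begin{proposition}\label{p74}
Fix any network and any $T$, and let $\beta$ be the conditional probability that some cluster is not good. Then for every $f:\Omega\to[0,1]$,
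\[
\Var_\mu(f)\leq2K\Gamma\,\mathcal E(f)+\beta .
\]
\end{proposition}

\begin{proof}
In this proof all expectations are conditional on $G$ and $T$. Let $\mathcal G$ be the event that all the clusters are good. It is determined by $\omega$.

Given $\overline x,\underline x,\omega$, we can write $f(x)=F(\xi)$ and $f(x')=F(-\xi)$, where $\xi$ is the uniform vector of the signs of the clusters. In terms of the Walsh coefficients of $F$,
\[
\EE_\xi\big(F(\xi)-F(-\xi)\big)^2=4\sum_{|I|\text{ odd}}\widehat F(I)^2\leq4\sum_I|I|\widehat F(I)^2=\sum_C\EE_\xi\big(f(x)-f(x^C)\big)^2 .
\]
On $\mathcal G$, pass from $x$ to $x^C$ one vertex at a time, in the order of Lemma \ref{l73}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{path}
2\Var_\mu(f)\leq\beta+K\sum_{v\in[n]}\EE\Big[\one_{\mathcal G}\big(f(x^{A_v})-f(x^{A_v\cup\{v\}})\big)^2\Big].
\end{equation}

Fix $v$. Map a triple $(x,x',\omega)\in\mathcal G$ of positive probability to $(\tilde x,\tilde x',\tilde\omega)$ as follows. Swap on $A_v$, and remove from $\omega$ the set $H$ of all the open edges that meet $U_v$. No edge of $\tilde\omega$ leaves $A_v$, so all the edges of $\tilde\omega$ are still aligned. By (\ref{es}),
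\[
\Pr(x,x',\omega)\leq\Pr(\tilde x,\tilde x',\tilde\omega)\prod_{e\in H}(e^{w_e}-1).
\]
The vertex $v$ is isolated in $\tilde\omega$, and the difference in (\ref{path}) equals $f(\tilde x)-f(\tilde x^{\{v\}})$. The original triple is determined by its image and by $H$, because $\omega=\tilde\omega\cup H$ determines $A_v$. We claim that for each image,
\begin{equation}\label{cong}
\sum_H\prod_{e\in H}(e^{w_e}-1)\leq\Gamma,
\end{equation}
where the sum is over the sets $H$ that arise from its preimages.

To prove (\ref{cong}), we list $U_v$ as $u_1=v,u_2,\ldots,u_m$. Let $H_0=\emptyset$, let $H_j$ be the set of edges of $H$ that meet $\{u_1,\ldots,u_j\}$, and let $C_j$ be the component of $v$ in $\tilde\omega\cup H_j$. It is contained in the cluster $C$ of $v$ in $\omega$.

For $j<m$, we can choose $u_{j+1}$ either in $C_j$, or joined to $C_j$ by an edge of $H\setminus H_j$. Indeed, if $C_j$ contains no unlisted vertex of $U_v$, then $C_j\neq C$. So some edge of $\omega$ leaves $C_j$. This edge belongs to $H\setminus H_j$, and hence contains an unlisted vertex of $U_v$.

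By Definition \ref{good}(3),
\[
\prod_{e\in H}(e^{w_e}-1)\leq e^D\prod_{j=1}^m\Big[e^{-d_{u_j}}\prod_{e\in H_j\setminus H_{j-1}}(e^{w_e}-1)\Big].
\]
For a fixed vertex $u$, the sum of $e^{-d_u}\prod_{e\in H'}(e^{w_e}-1)$ over all sets $H'$ of edges at $u$ equals $1$. The sum over those sets that contain a given edge $e$ equals $1-e^{-w_e}\leq w_e$. Thus the first bracket sums to at most $1$. Given the first $j$ steps, the next bracket sums, over the choices of $u_{j+1}$ and $H_{j+1}$, to at most
\[
|C_j|+\sum_{u\in C_j}d_u\leq K(D+1).
\]
Hence the left side of (\ref{cong}) is at most $e^D\sum_{1\leq m\leq L}[K(D+1)]^{m-1}\leq\Gamma$.

By (\ref{cong}), the term of $v$ in (\ref{path}) is at most
\[
\Gamma\,\EE\Big[\one[v\text{ is isolated in }\omega]\big(f(x)-f(x^{\{v\}})\big)^2\Big]\leq4\Gamma\,\mu\big((f-P_vf)^2\big).
\]
The last inequality holds because $P_vf(x)=P_vf(x^{\{v\}})$, and swapping on an isolated vertex preserves (\ref{es}). Summing over $v$ proves the proposition.
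\end{proof}

\noindent\textbf{Proof of Theorem \ref{m3}(2).}
The Glauber kernel $P=\frac1n\sum_vP_v$ is an average of orthogonal projections in $L^2(\mu)$. So $\Var_\mu(Pf)\leq\Var_\mu(f)-\frac1n\mathcal E(f)$. It also preserves the class of functions with values in $[0,1]$. For such $f$, Proposition \ref{p74} gives
\[
\Var_\mu(Pf)-\beta\leq\Big(1-\frac1{2nK\Gamma}\Big)\big(\Var_\mu(f)-\beta\big).
\]
Since $\log(K\Gamma)=o(\log n/\sqrt{\log\log n})$, we have $\tau\geq2nK\Gamma\log^2n$ for large $n$. Therefore
\begin{equation}\label{dec}
\Var_\mu(P^\tau f)\leq e^{-\log^2n}+\beta .
\end{equation}

Let $P^{(s)}$ and $\beta_s$ be the Glauber kernel and the quantity $\beta$ for $\mu_s$. The network that defines $\mu_s$ satisfies Assumption \ref{ap2}, with $p_e=0$ for the pairs not contained in $[s]$. By Proposition \ref{p64} and Lemma \ref{l72}, we can choose $A$ so that $\EE\beta_s\leq n^{-2B-4}$ for all $s$ and all large $n$.

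Let $X_s=\sum_x\mu_{s-1}(x)^2/\mu_s(x)$. By the Cauchy--Schwarz inequality and (\ref{dec}),
\begin{equation}\label{step}
\big\|\mu_{s-1}(P^{(s)})^\tau-\mu_s\big\|_{TV}=\sup_{0\leq f\leq1}\big|\mu_{s-1}\big((P^{(s)})^\tau f\big)-\mu_s(f)\big|\leq\sqrt{X_s\big(e^{-\log^2n}+\beta_s\big)} .
\end{equation}

We next bound $\EE X_s$. Let $E_s$ be the set of edges added at stage $s$, and let $\Lambda(t\mid x)$ be the product of their likelihoods. Given $G$ and the earlier observations, the new observations have density $\bar\Lambda(t)=\sum_x\mu_{s-1}(x)\Lambda(t\mid x)$. Moreover $\mu_s(x)=\mu_{s-1}(x)\Lambda(t\mid x)/\bar\Lambda(t)$. So the conditional expectation of $X_s$ is
\[
\sum_{x,x',x''}\mu_{s-1}(x)\mu_{s-1}(x')\mu_{s-1}(x'')\int\frac{\Lambda(t\mid x)\Lambda(t\mid x')}{\Lambda(t\mid x'')}\,dt\leq\exp\Big(4\sum_{e\in E_s}w_e\Big),
\]
by (\ref{int}). At most $n$ pairs can belong to $E_s$. Averaging over $G$, we obtain
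\[
\EE X_s\leq\Big(1+\frac{4\kappa e^{4w}}n\Big)^n\leq\exp(4\kappa e^{4w}).
\]

A Markov kernel does not increase total variation distance, so $\|\hat\mu-\mu\|_{TV}$ is at most the sum of the left sides of (\ref{step}) over $s$. Another use of the Cauchy--Schwarz inequality gives
\[
\EE\|\hat\mu-\mu\|_{TV}\leq n\exp(2\kappa e^{4w})\big(e^{-\log^2n}+n^{-2B-4}\big)^{1/2}\leq n^{-B}
\]
for large $n$. \hfill$\Box$

\appendix

\section{Proof of Lemma \ref{l72}}

Let $\theta=(\log\log n)/(2w)$, so that $e^{\theta w}=\sqrt{\log n}$. By Lemma \ref{l63} and the inequality $e^u-1\leq ue^u$, every pair $e$ satisfies
\begin{equation}\label{two}
\EE\big[\one[e\in\omega]\mid\mathcal H_e\big]\leq\frac{a_0}n,\qquad
\EE\big[e^{\theta w_e\one[e\in E]}\mid\mathcal H_e\big]\leq1+\frac{a_0\theta\sqrt{\log n}}{n}.
\end{equation}
By successive conditioning, the expectation of a product of such variables over distinct pairs is at most the product of these bounds. By Cayley's formula, the sum of $(a_0/n)^{|\mathcal T|-1}$ over all the trees $\mathcal T$ in the complete graph with $|\mathcal T|\leq K$ vertices is at most
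\begin{equation}\label{cay}
\sum_{s=1}^K\binom ns s^{s-2}\Big(\frac{a_0}n\Big)^{s-1}\leq nK(ea_0)^K=n^{O(1)}.
\end{equation}

Suppose a cluster with at most $K$ vertices violates (2) of Definition \ref{good}. Then some open tree with at most $K$ vertices has $b=\lfloor\log_2K\rfloor+1$ further open edges among its vertices. By (\ref{two}) and (\ref{cay}), this has probability at most $n^{O(1)}(K^2a_0/n)^b$. Since $b\to\infty$, this is smaller than every fixed power of $1/n$.

Suppose instead that it violates (3), for a set $U$. Take a minimal open tree containing $U$. Its vertices outside $U$ have degree at least $2$ in the tree, so the degrees in the tree of the vertices of $U$ sum to at most $2L$. Hence the edges of $E$ that meet $U$ and are not in the tree have total weight at least $D/2-Lw$. At most $Ln$ pairs meet $U$, and for each tree there are at most $2^K=n^{O(1)}$ choices of $U$. By (\ref{two}), (\ref{cay}) and Markov's inequality, the probability of this event is at most
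\[
n^{O(1)}\exp\Big(La_0\theta\sqrt{\log n}-\theta\Big(\frac D2-Lw\Big)\Big).
\]
Here $L=O(\log\log n)$ and $\theta D=(\log n)(\log\log n)^{1/4}/(2w)$. So this bound is also smaller than every fixed power of $1/n$, and the lemma follows. \hfill$\Box$

\end{document}
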